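\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\mo}{\mathfrak}
\newcommand{\lan}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\cons}{\vartriangleright}
\newcommand{\eqv}{\mathrel{{\vartriangleleft}{\vartriangleright}}}
\newcommand{\subs}{\rightsquigarrow}
\newcommand{\cneg}{{\sim}}
\renewcommand{\phi}{\varphi}
\renewcommand{\smile}{\mathord{\smallsmile}}
\renewcommand{\frown}{\mathord{\smallfrown}}
\newcommand{\wsmile}{\mathord{\circ_{\smallsmile}}}
\newcommand{\wfrown}{\mathord{\circ_{\smallfrown}}}
\newcommand{\vsmile}{\mathord{\bullet_{\smallsmile}}}
\newcommand{\vfrown}{\mathord{\bullet_{\smallfrown}}}
\newcommand{\Star}{\mathord{\star}}
\DeclareMathOperator{\Log}{Log}

\swapnumbers
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
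\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Limits of Sahlqvist completeness\\ for logics with negative modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study axiomatizations of Sahlqvist classes of Kripke frames in languages with subclassical negations and restoration modalities. One such class has no finite axiomatization in any of the 63 restorative languages with at least one modality. For the frames satisfying $R^m\subseteq R^l$, and the full restorative language, we prove a trichotomy. If $m=0$, $l\le1$ or $m=l$, finitely many axioms suffice. If $m=1<l$, they do not, but three propositional letters suffice. In all other cases, every axiomatization needs infinitely many letters and infinitely many axioms that are not d-persistent. The lower bounds also hold for positive modal logic.
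\end{abstract}

\section{Introduction}

A Sahlqvist formula defines an elementary class of Kripke frames, and it also axiomatizes the modal logic of that class~\cite{Sah75}. De Groot, Marcos and Stefanes~\cite{GMS} characterized the expressive power of modal languages with subclassical negations and restoration connectives, and proposed Sahlqvist-style theorems for these languages as a next step. We show that the completeness half of such a theorem fails for the Kripke semantics they use. It fails already for dense frames, and it fails in a much stronger sense for the frames satisfying $R^3\subseteq R^2$.

\paragraph{Restorative modal logics.}
A restorative language extends $\top,\bot,\wedge,\vee$ by some of six connectives: a paraconsistent negation, a paracomplete negation, and two restoration companions for each. It has no classical negation and no implication. For the full language, sequent calculi are known for the class of all frames~\cite{DM14} and for the serial, reflexive, functional, symmetric and transitive frames~\cite{LMZ17}. The full language defines classical negation on serial frames~\cite{LMZ17}, and indeed at every world that has a successor. One might therefore expect completeness results to transfer to it from classical modal logic with little effort.

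\paragraph{Sahlqvist theory without classical negation.}
The closest earlier work concerns Dunn's positive modal logic~\cite{Dun95}. There, an axiom such as $\Box p\cons\Box\Box p$ is incomplete for its Kripke frames, although completeness returns when its dual is added. Celani and Jansana responded by passing to frames with an order~\cite{CJ97}, for which they proved a Sahlqvist theorem~\cite{CJ99}. Gehrke, Nagahashi and Venema~\cite{GNV05} proved one that also covers negative modalities. These theorems do not say how to axiomatize a class of ordinary Kripke frames. Further Kripke-incomplete sets of axioms appear in~\cite{KKTWZ19} for strictly positive logics and in~\cite{Tan26} for positive ones. In negation-free languages that retain an implication, Lemmon--Scott completeness theorems are available~\cite{Zim03,Bue09}.

\paragraph{Contributions.}
Our lower bounds concern all axiomatizations of a frame class, rather than a particular one. They also allow extra rules, provided these preserve global truth in models on the class. Write $\Cl_{m,l}$ for the class of frames with $R^m\subseteq R^l$, which is defined by the Sahlqvist formula $\Diamond^mp\to\Diamond^lp$.
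\begin{enumerate}
\item There is a Sahlqvist class whose logic is not finitely axiomatizable in any of the 63 restorative languages with at least one modality (Theorem~\ref{thm:all}).
\item For $l\ge2$, the logic of $\Cl_{1,l}$ is not finitely axiomatizable in 40 of these languages (Theorem~\ref{thm:dense}). The case $l=2$ is density.
\item For distinct $m,l\ge2$, the logic of $\Cl_{m,l}$ cannot be axiomatized by d-persistent axioms together with axioms and rules in boundedly many letters. We prove this for 40 restorative languages if $m<l$ and for 49 if $m>l$ (Theorem~\ref{thm:main}).
\item For the full language we give matching upper bounds, which classify all the classes $\Cl_{m,l}$ (Corollary~\ref{cor:tri}). We also give finite axiomatizations for many other Lemmon--Scott classes (Theorem~\ref{thm:ls}).
\end{enumerate}
The first three results apply to the full language, and also to positive modal logic. In particular, not even infinitely many Sahlqvist sequents in the sense of~\cite{CJ99} axiomatize the positive logic of $R^3\subseteq R^2$.

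All the examples exploit one fact. If a world sees three dead ends, and the valuation at one of them lies between those at the other two, then no formula detects the edge to the middle one. A frame condition may still require that edge, with consequences that formulas do detect. We follow these consequences by means of the intrinsic characterization of~\cite{GMS}. The use of inverse limits of graphs to rule out canonical axiomatizations is due to Hodkinson and Venema~\cite{HV05}; see also~\cite{GH07,Kik15}. In those works the obstruction is present in a Boolean language. Here the Boolean logic has a single Sahlqvist axiom, and the obstruction comes from omitting classical negation.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the languages and calculi, and Section~\ref{sec:copies} develops the model-theoretic tool. Sections~\ref{sec:finite} and~\ref{sec:main} prove the lower bounds, and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:conc} lists what remains open.

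\section{Calculi and ordered frames}\label{sec:prelim}

\subsection{Languages and their calculi}

We use standard Kripke semantics~\cite{BRV01}, with countably many propositional letters. A world $x$ \emph{sees} the members of its successor set $R[x]$. It is a \emph{dead end} if $R[x]=\emptyset$, and \emph{live} otherwise. A \emph{$j$-path} is a sequence $x_0Rx_1R\cdots Rx_j$, possibly with repetitions.

\begin{definition}
Besides $\Box$ and $\Diamond$, we use six connectives. Their meaning is as follows, where $\cneg$ is classical negation:
\begin{align*}
\smile\phi&\equiv\cneg\Box\phi,&
\wsmile\phi&\equiv\cneg\phi\vee\Box\phi,&
\vsmile\phi&\equiv\phi\wedge\cneg\Box\phi,\\
\frown\phi&\equiv\cneg\Diamond\phi,&
\wfrown\phi&\equiv\phi\vee\cneg\Diamond\phi,&
\vfrown\phi&\equiv\cneg\phi\wedge\Diamond\phi.
\end{align*}
The \emph{$\Box$-family} consists of $\Box$ and the first row, and the \emph{$\Diamond$-family} of $\Diamond$ and the second row. The connectives $\Box,\Diamond,\smile,\frown$ are \emph{normal}. The other four are the \emph{restoration connectives}.

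A \emph{similarity type} $\Lambda$ is a subset of these eight connectives, and $\lan_\Lambda$ is the language built from the letters by $\top,\bot,\wedge,\vee$ and $\Lambda$. We call $\Lambda$ \emph{restorative} if it omits $\Box$ and $\Diamond$, and \emph{two-sided} if it meets both families. A restorative type is \emph{full} if it contains $\smile,\frown,\wsmile,\vfrown$.
\end{definition}

There are 49 two-sided restorative types, and 40 of them contain a normal connective. Positive modal logic has the two-sided type $\{\Box,\Diamond\}$. We record two observations about a connective $\Star$.
\begin{enumerate}
\item[(O1)] The truth value of $\Star\phi$ at a dead end depends only on $\Star$.
\item[(O2)] If $\Star$ is in the $\Box$-family, then $\Star\phi$ agrees with $\Box\phi$, or with $\cneg\Box\phi$, at all worlds where $\phi$ is true. If $\Star$ is in the $\Diamond$-family, it agrees with $\Diamond\phi$, or with $\cneg\Diamond\phi$, at all worlds where $\phi$ is false. For normal $\Star$, the agreement holds at every world.
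\end{enumerate}

\begin{definition}
A \emph{sequent} $\phi\cons\psi$ \emph{holds} in a model if every world satisfying $\phi$ satisfies $\psi$. For a class $\Cl$ of Kripke frames, $\Log_\Lambda(\Cl)$ is the set of $\lan_\Lambda$-sequents that hold in all models on frames in $\Cl$.

A \emph{rule} has finitely many sequents as premises and one as conclusion. An \emph{axiom} is a rule without premises. A model \emph{obeys} a rule if the conclusion holds in it or some premise does not. The rule is \emph{sound for $\Cl$} if all models on frames in $\Cl$ obey it. A \emph{$\Lambda$-calculus for $\Cl$} is a set of $\lan_\Lambda$-rules, sound for $\Cl$, whose substitution instances derive every member of $\Log_\Lambda(\Cl)$.
\end{definition}

The \emph{basic rules} are the usual ones for bounded distributive lattices, including identity and cut, together with replacement of equivalents under each member of $\Lambda$. They are finite in number and use three letters. An \emph{axiomatization} is a set of axioms that forms a calculus together with the basic rules.

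\subsection{Ordering the dead ends}

In~\cite[Section~4]{GMS}, a simulation between two dead ends shows that classical negation is undefinable. The following structures build on that example.

\begin{definition}
An \emph{ordered frame} is a Kripke frame with a partial order $\le$ such that each $R[x]$ is convex, and $x<y$ holds only between dead ends. A model on it is \emph{admissible} if the truth sets of the letters are up-sets. The ordered frame \emph{validates} a sequent or rule if all its admissible models obey it. A \emph{pruning} of $R$ is a relation $R'\subseteq R$ such that, for every $x$, each $y\in R[x]$ satisfies $y^-\le y\le y^+$ for some $y^-,y^+\in R'[x]$.
\end{definition}

\begin{lemma}\label{lem:ordered}
\textup{(a)} An ordered frame that validates every rule of a $\Lambda$-calculus for $\Cl$ validates $\Log_\Lambda(\Cl)$.

\textup{(b)} In an admissible model, replacing $R$ by a pruning changes no truth value.
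\end{lemma}
\begin{proof}
By (O1), the truth set of every formula in an admissible model is an up-set. Hence validity of a rule passes to its substitution instances, which gives (a). An up-set includes $R[x]$ iff it includes $R'[x]$, and it meets $R[x]$ iff it meets $R'[x]$. So (b) follows by induction on formulas.
\end{proof}

\begin{definition}
Call an ordered frame with finitely many dead ends \emph{descriptive} if it is equipped with a Stone topology in which each $R[x]$ is closed and $R^{-1}[U]$ is clopen for every clopen $U$. A sequent is \emph{persistent} if it is validated by every descriptive ordered frame on which it holds in all admissible models with clopen truth sets.
\end{definition}

This is d-persistence, the property on which the topological proof of Sahlqvist's theorem rests~\cite{SV89}, restricted to a special kind of Priestley space. The restriction can only enlarge the set of persistent sequents, so it strengthens our lower bounds. In particular, the canonical sequents of~\cite{CJ99,GNV05}, including their Sahlqvist sequents, are persistent.

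\section{Copies of finite ordered frames}\label{sec:copies}

Fix a similarity type $\Lambda$. For worlds $a,b$, possibly in different models, write $a\subs b$ if every $\lan_\Lambda$-formula true at $a$ is true at $b$. Recall that a model is \emph{modally saturated} if every set of classical modal formulas that is finitely satisfiable in some $R[w]$ is satisfiable there. Finite models and $\omega$-saturated models have this property~\cite{BRV01}.

The first lemma is a special case of the fact that $\subs$ is a simulation on such models. See~\cite[Section~6]{GMS}, and~\cite{KR97} for $\Box$ and $\Diamond$. We include the short proof.

\begin{lemma}\label{lem:sim}
Let $a,b$ be worlds of modally saturated models that satisfy the same $\lan_\Lambda$-formulas. Let $aRs$ and $\Star\in\Lambda$. Then there is $t\in R[b]\cup\{b\}$ such that $t\subs s$ if $\Star$ is in the $\Box$-family, and $s\subs t$ if $\Star$ is in the $\Diamond$-family. If $\Star$ is normal, we can take $t\in R[b]$.
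\end{lemma}
\begin{proof}
We treat the $\Box$-family; the other case is dual. Suppose that no $t\in R[b]$ has $t\subs s$. The formulas false at $s$ are closed under finite disjunctions. By saturation, one of them, $\phi$, is true throughout $R[b]$. So $\Box\phi$ is true at $b$ and false at $a$. If $\Star$ is normal, then $\Star\phi$ distinguishes $a$ from $b$, a contradiction. Otherwise, suppose that $b\subs s$ fails too. By adding a disjunct that is true at $b$ and false at $s$, we can make $\phi$ true at $b$, and hence at $a$. By (O2), $\Star\phi$ again distinguishes $a$ from $b$.
\end{proof}

\begin{definition}
The \emph{generic model} on a finite ordered frame $\mo F$ has, for each world $x$, a letter whose truth set is $\{y\mid x\le y\}$. All other letters are false everywhere. A world of another model is a \emph{copy} of $x$ if it satisfies the same $\lan_\Lambda$-formulas as $x$ does in the generic model.
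\end{definition}

In the generic model, $x\subs y$ implies $x\le y$. In particular, a world is a copy of at most one world of $\mo F$.

\begin{lemma}\label{lem:copy}
Let $\Cl$ be first-order definable, and let the finite ordered frame $\mo F$ validate $\Log_\Lambda(\Cl)$. Then each world of $\mo F$ has a copy in some modally saturated model on a frame in $\Cl$.
\end{lemma}
\begin{proof}
If $\phi$ is true and $\psi$ is false at $x$ in the generic model, then $\phi\cons\psi$ is not in $\Log_\Lambda(\Cl)$. So it fails at a world of a model on a frame in $\Cl$. By the standard translation and compactness, some such model contains a copy of $x$. Take an $\omega$-saturated elementary extension.
\end{proof}

\begin{lemma}[Lifting and tracing]\label{lem:paths}
Let $\mo F$ be a finite ordered frame, and let $w$ be a copy of its world $x$ in a modally saturated model.
\begin{enumerate}
\item[\textup{(a)}] Let $y\in R[x]$ with $y\ne x$. Suppose that $\Lambda$ meets the $\Box$-family and $y$ is minimal in $R[x]$, or that $\Lambda$ meets the $\Diamond$-family and $y$ is maximal in $R[x]$. Then $w$ sees a copy of $y$. In particular, this holds if $\Lambda\neq\emptyset$ and $y$ is live.
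\item[\textup{(b)}] Let $\Lambda$ be two-sided, and let $w=w_0R\cdots Rw_j$ be a path ending in a copy of $y$. Then each $w_i$ is a copy of some $x_i$, and for each $i<j$ we have $x_iRx_{i+1}$ or $x_i=x_{i+1}$. If $\Lambda$ contains a normal connective, then $x_iRx_{i+1}$ for all $i<j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We treat the minimal case. As $x$ is live, $x\not\le y$. Lemma~\ref{lem:sim} gives $s\in R[w]\cup\{w\}$ with $s\subs y$, and $s\ne w$ because $x\not\le y$. A second application gives $t\in R[x]\cup\{x\}$ with $t\subs s\subs y$. Then $t\le y$, so $t\ne x$, and $t=y$ by minimality. Thus $s$ is a copy of $y$.

(b) By induction it suffices to treat the first step. Lemma~\ref{lem:sim} gives $t,t'\in R[x]\cup\{x\}$ with $t\subs w_1\subs t'$. One of them can be taken in $R[x]$ if $\Lambda$ contains a normal connective. If $t=t'$, put $x_1=t$.

Otherwise $t<t'$, so $t$ and $t'$ are distinct dead ends, and both lie in $R[x]$. By (O1), every formula $\Star\phi$ of $\lan_\Lambda$ has at $w_1$ the value it has at dead ends. If some $\Star\in\Lambda$ is normal, taking $\phi=\bot$ or $\phi=\top$ shows that $w_1$ is a dead end, so $j=1$. If not, then $\Lambda$ contains a restoration connective from each family. It follows that every formula true at $w_1$ is true at all its successors, and every formula false at $w_1$ is false at all of them. Repeating this argument, $w_1,\dots,w_j$ satisfy the same formulas. In either case $w_1$ is a copy of $y$. Hence $t\le y\le t'$, and $xRy$ by convexity.
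\end{proof}

We call $x_0,\dots,x_j$ the \emph{trace} of the path in (b).

\section{Failures of finite axiomatizability}\label{sec:finite}

We use the familiar ultraproduct criterion in the following form.

\begin{lemma}\label{lem:ultra}
Let $\mo F_1,\mo F_2,\dots$ be ordered frames, none of which validates $\Log_\Lambda(\Cl)$. If some ultraproduct of them can be pruned to a frame in $\Cl$, then there is no finite $\Lambda$-calculus for $\Cl$.
\end{lemma}
\begin{proof}
Suppose there is one. By Lemma~\ref{lem:ordered}(a), each $\mo F_n$ carries an admissible model that disobeys one of its rules. By \L o\'s's theorem, the ultraproduct of these models is admissible and disobeys one of the finitely many rules. By Lemma~\ref{lem:ordered}(b), so does the pruned model. This contradicts soundness.
\end{proof}

Let $\Cl_*$ be the class of frames in which every world has at most five successors and
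\begin{equation}\label{eq:conn}
\text{if $xRa$, $xRb$ and $b$ is live, then $a=b$ or $aRb$ or $bRa$.}
\end{equation}
It is defined by the two Sahlqvist formulas
\[
\bigwedge_{0\le i\le5}\Diamond p_i\to\bigvee_{0\le i<j\le5}\Diamond(p_i\wedge p_j),\qquad
\Diamond p\wedge\Diamond(q\wedge\Diamond\top)\to\Diamond(p\wedge q)\vee\Diamond(p\wedge\Diamond q)\vee\Diamond(q\wedge\Diamond p).
\]

\begin{theorem}\label{thm:all}
For every nonempty similarity type $\Lambda$, there is no finite $\Lambda$-calculus for $\Cl_*$.
\end{theorem}
\begin{proof}
The live worlds of $\mo F_n$ form a chain $x_0R\cdots Rx_n$. Its dead ends are $e^-,e_1,e_2,e^+,f_1,f_2,f_3$, and the order is generated by $e^-<e_j<e^+$ for $j=1,2$. The world $x_0$ sees $e_1,e_2$. Each later $x_i$ sees $e^-,e_1,e_2,e^+$, and $x_n$ also sees $f_1,f_2,f_3$.

Suppose that $\mo F_n$ validates $\Log_\Lambda(\Cl_*)$. By Lemmas~\ref{lem:copy} and~\ref{lem:paths}(a), some modally saturated model on a frame in $\Cl_*$ has a path $w_0R\cdots Rw_n$ of copies of $x_0,\dots,x_n$. All the $w_i$ are live, and $w_0$ sees copies $\hat e_1,\hat e_2$ of $e_1,e_2$. We cannot have $\hat e_jRw_{i+1}$, since Lemma~\ref{lem:sim} would then make $e_j$ comparable with $x_{i+1}$. So by~\eqref{eq:conn}, $w_iR\hat e_j$ implies $w_{i+1}R\hat e_j$. Hence $w_n$ sees $\hat e_1$ and $\hat e_2$. By Lemma~\ref{lem:paths}(a), it also sees copies of $f_1,f_2,f_3$, and of $e^-$ or $e^+$. These are six distinct successors, a contradiction.

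In a nonprincipal ultraproduct, the live worlds are the $x_i$ with $i\in\mathbb N$, together with nonstandard ones, among them the last world of the chain. Delete the edges from the nonstandard worlds to $e_1$ and $e_2$. This is a pruning. Afterwards each world has at most five successors. It has at most one live successor, and that successor sees all the dead ends it sees. So the pruned frame lies in $\Cl_*$, and Lemma~\ref{lem:ultra} applies.
\end{proof}

For two-sided languages with a normal connective, density itself is a counterexample.

\begin{theorem}\label{thm:dense}
Let $\Lambda$ be two-sided and contain a normal connective, and let $l\ge2$. Then there is no finite $\Lambda$-calculus for $\Cl_{1,l}$.
\end{theorem}
\begin{proof}
The frame $\mo F_n$ has dead ends $e^-<e<e^+$ and a chain $x_0R\cdots Rx_n$. The world $x_0$ sees $e$, and each later $x_i$ sees all three dead ends. Add a path $a_1R\cdots Ra_{l-2}$ and two \emph{hubs} $h^-,h^+$. Each $x_i$ sees $a_1$, and $a_{l-2}$ sees both hubs. (If $l=2$, each $x_i$ sees both hubs directly.) The hub $h^\pm$ sees $e^\pm$ and all live worlds, itself included.

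An $l$-path from $x_i$ to $e$ must run along the chain to $x_{i+l-1}$, because it takes at least $l-1$ steps to reach a hub, and no hub sees $e$. Suppose that $\mo F_n$ validates $\Log_\Lambda(\Cl_{1,l})$. By Lemmas~\ref{lem:copy} and~\ref{lem:paths}(a), a copy of $x_0$ sees a copy $\hat e$ of $e$ in some modally saturated model with $R\subseteq R^l$. Whenever a copy of $x_i$ sees $\hat e$, it has an $l$-path to $\hat e$. The trace of this path shows that $i+l-1\le n$ and that a copy of $x_{i+l-1}$ sees $\hat e$. This cannot go on forever.

In a nonprincipal ultraproduct, prune the edges from the nonstandard chain worlds to $e$. Every live world has an $(l-1)$-path to either hub, and so an $l$-path to every world other than $e$. The hubs and the $a_j$ have an $(l-2)$-path to a hub, and so an $l$-path to $e$ through $x_0$. A standard $x_i$ has an $l$-path to $e$ through $x_{i+l-1}$, and the nonstandard chain worlds no longer see $e$. So the pruned frame lies in $\Cl_{1,l}$, and Lemma~\ref{lem:ultra} applies.
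\end{proof}

\section{Failures of persistent axiomatizability}\label{sec:main}

Throughout this section, $m,l\ge2$ are distinct and $\Lambda$ is two-sided. If $m<l$, we also assume that $\Lambda$ contains a normal connective. Graphs are nonempty, undirected and loopless, and $\chi$ denotes chromatic number.

\subsection{Ordered frames built from graphs}

For a graph $G$ we define an ordered frame $\mo F(G)$. The index $v$ ranges over the vertices of $G$, and arrows denote $R$. Worlds with different names are distinct unless explicitly identified, and only the listed edges are present.

There are three dead ends $e^-<e<e^+$. There are three \emph{sinks} $t^-,t,t^+$, each of which sees itself and the dead end with the same superscript. Each world in $Z=\{z_v\mid v\in G\}$ sees all three dead ends. Finally, there are the paths
\begin{align*}
&u\to u_1\to\dots\to u_{m-1}\to e, &&u=o_0\to\dots\to o_{l-2}\to z_v,\\
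&y_v^0\to\dots\to y_v^{m-1}\to y_v^m=z_v, &&b_1\to\dots\to b_{m-1}\to z_v.
\end{align*}
The two paths from $u$ will force a copy of some $z_v$ to see a copy of $e$. The remaining worlds will force a copy of $b_1$ to have an $m$-path to this copy of $e$, although $b_1$ has no $l$-path to $e$. They also provide a way around $b_1$, which becomes usable when two adjacent vertices are indistinguishable.

\paragraph{The case $m<l$.}
Put $g=o_{l-m-1}$, and add the following.
\begin{enumerate}
\item[(D1)] A path $g=g_0\to\dots\to g_{l-m-1}$, whose last world sees every $y_v^0$.
\item[(D2)] A reflexive world $b_0$, with $y_v^0\to b_0\to b_1$.
\item[(D3)] Paths $y_v^0\to c_v^0\to\dots\to c_v^{m-1}$, with $c_v^0$ reflexive. The last world sees $z_{v'}$ for every $v'$ adjacent to~$v$.
\item[(D4)] A path $d_1\to\dots\to d_{l-2}\to t$, with edges to $d_1$ from $o_{l-m}$ and from all $y_v^1$ and $c_v^1$.
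\item[(D5)] A path $a_1\to\dots\to a_{l-2}$ whose last world sees two hubs $h^-,h^+$. Call the live worlds outside $Z$ that were introduced before this item \emph{inner}. Every inner world sees $a_1$. The hub $h^\pm$ sees $e^\pm$ and every live world outside $Z$.
\end{enumerate}

\paragraph{The case $m>l$.}
Add the following instead.
\begin{enumerate}
\item[(T1)] Edges $y_v^0\to b_{m-l+1}$.
\item[(T2)] Paths $y_v^0\to c_v^1\to\dots\to c_v^{l-1}$. The last world sees $z_{v'}$ for every $v'$ adjacent to $v$.
\item[(T3)] Edges from all $y_v^0$ and $y_v^1$ to all three sinks, and from $b_1$ to $t^-$ and $t^+$.
\item[(T4)] Put $Y_j=\{y_v^j\mid v\in G\}$. The \emph{targets} are the sets $Y_j$ for $1\le j\le m$ and $\{b_j\}$ for $2\le j\le m-1$. For a target $T$, let $T^-$ be $Y_{j-1}$ or $\{b_{j-1}\}$, respectively. For each target $T$, add a path $r_T=r_T^0\to\dots\to r_T^{l-2}\to h_T$. The world $r_T^{l-2}$ also sees every member of $T^-$. The \emph{hub} $h_T$ sees every world of $\mo F(G)$ outside $T$.
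\end{enumerate}

In both cases each world sees none, one or all of the dead ends. So $\mo F(G)$ is an ordered frame.

\begin{lemma}\label{lem:bad}
If $G$ is finite, then $\mo F(G)$ does not validate $\Log_\Lambda(\Cl_{m,l})$.
\end{lemma}
\begin{proof}
Suppose that it does. We work in a modally saturated model with $R^m\subseteq R^l$ supplied by Lemma~\ref{lem:copy}, and write hats for copies.

\medskip\noindent\textit{Case 1: $m<l$.}
A path from an inner world through $a_1$ needs at least $l+1$ steps to reach $Z\cup\{e\}$. Bearing this in mind, we read off four facts about $\mo F(G)$.
\begin{enumerate}
\item[(i)] Every $l$-path from $u$ to $e$ has the form $o_0,\dots,o_{l-2},z_v,e$. Indeed, the path through $u_1$ has length $m$, and paths using (D1) or (D4) have length at least $2l-m$.
\item[(ii)] Every $l$-path from $g$ to $z_v$ ends with $y_v^0,\dots,y_v^m$. Indeed, the path along the $o_j$ has length $m$, and paths using (D2) or (D3) have length at least $l+1$.
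\item[(iii)] Every $l$-path from $y_v^0$ to $z_v$ ends with $b_1,\dots,b_{m-1},z_v$, because $v$ is not adjacent to itself.
\item[(iv)] There is no $l$-path from $b_1$ to $e$.
\end{enumerate}
Choose the model so that it contains a copy $\hat u$ of $u$. Lemma~\ref{lem:paths}(a) gives $\hat uR^m\hat e$. We now alternately apply $R^m\subseteq R^l$ and take traces. By (i), there are copies with $\hat gR^m\hat z_vR\hat e$ for some $v$. By (ii), a copy of $y_v^0$ has an $m$-path to this same $\hat z_v$. By (iii), there is a copy $\hat b_1$ with $\hat b_1R^{m-1}\hat z_vR\hat e$. Hence $\hat b_1R^l\hat e$, contradicting (iv).

\medskip\noindent\textit{Case 2: $m>l$.}
Now $\mo F(G)$ has the following properties.
\begin{enumerate}
\item[(i)] A path of length at most $l$ from $u$ to $e$ has length $l$, and its penultimate world is in $Z$.
\item[(ii)] A path of length at most $l$ from $r_T$ into $T$ has length $l$, and its penultimate world is in $T^-$.
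\item[(iii)] A path of length at most $l$ from $y_v^0$ to $z_v$ has length $l$, and its penultimate world is $b_{m-1}$.
\item[(iv)] There is no path of length at most $l$ from $b_1$ to $e$.
\end{enumerate}
These statements apply to traces of $l$-paths, because deleting a step with $x_i=x_{i+1}$ from such a trace would lead to a path of length less than $l$.

Fix a hub $h$. There are several hubs, each sees all hubs and all $r_T$, and each $r_T$ has a path back to a hub. So there is a path from $h$ to $h$, with consecutive worlds distinct, on which each $r_T$ occurs at positions of every residue modulo $m-l$. Follow this tour $2m$ times, and then follow $h,u,u_1,\dots,u_{m-1},e$. Choose the model so that it contains a copy of $h$, and lift the whole path by Lemma~\ref{lem:paths}(a). Let the $i$th lifted tour run from $w_{i-1}$ to $w_i$. The lifted path ends with $w_{2m}R\hat uR^m\hat e$.

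\smallskip
\emph{Claim. Let $i\ge1$, and let $s$ be a copy of a member of a target $T$ that is reachable from $w_i$. Then $s$ is seen by a copy of a member of $T^-$ that is reachable from $w_{i-1}$.}

\smallskip
To see this, fix a path from $w_i$ to $s$. Choose a copy $\hat r_T$ on the $i$th tour so that the resulting path from $\hat r_T$ through $w_i$ to $s$ has length congruent to $l$ modulo $m-l$. This length is at least $l$, since the tour takes at least $l-1$ steps from $\hat r_T$ to $w_i$, and $s\ne w_i$. From $R^m\subseteq R^l$ we get $R^{l+j(m-l)}\subseteq R^l$ for all $j\ge0$. So $\hat r_TR^ls$, and the claim follows from (ii).

By (i), some copy $\hat z_v$ sees $\hat e$ and is reachable from $w_{2m}$. Apply the claim $m$ times. This gives an $m$-path that ends at $\hat z_v$, starts at a world reachable from $w_m$, and consists of copies of members of $Y_0,\dots,Y_m$. Its trace is $y_v^0,\dots,y_v^m$, as edges between consecutive $Y_j$ preserve the index. Its first world also has an $l$-path to $\hat z_v$. By (iii), a copy of $b_{m-1}$ sees $\hat z_v$ and is reachable from $w_m$. Another $m-2$ applications of the claim give $\hat b_1R^{m-1}\hat z_vR\hat e$. Hence $\hat b_1R^l\hat e$, contradicting (iv).
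\end{proof}

\begin{lemma}\label{lem:good}
If $\chi(G)>2^k$, then $\mo F(G)$ validates every rule in at most $k$ letters that is sound for $\Cl_{m,l}$.
\end{lemma}
\begin{proof}
Take an admissible model on $\mo F(G)$, restricted to the letters of the rule. There are adjacent vertices $\alpha,\beta$ such that $z_\alpha$ and $z_\beta$ satisfy the same letters. Add a world $z^*$ with these letters, which sees all three dead ends. Its predecessors are $o_{l-2}$, $y_\alpha^{m-1}$ and the last world of the $c_\alpha$-path. If $m>l$, the hubs $h_T$ with $T\neq Z$ are predecessors too.

The worlds $z_\alpha,z_\beta,z^*$ satisfy the same formulas, and each predecessor of $z^*$ already sees $z_\alpha$ or $z_\beta$. So no truth value at an old world changes. Now prune the edges from $Z$ to $e$, keeping the edge from $z^*$ to $e$. By Lemma~\ref{lem:ordered}(b), the same sequents hold in the new model as in the original one. It remains to check that the new frame lies in $\Cl_{m,l}$. Put $Z^*=Z\cup\{z^*\}$.

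\medskip\noindent\textit{Case 1: $m<l$.}
No $m$-path starts at a dead end or in $Z^*$. The hubs and the $a_j$ have $(l-2)$-paths to both hubs, and every world is two steps from a hub. So they have $l$-paths to all worlds. Every inner world has an $l$-path, through $a_1$, to every world outside $Z^*\cup\{e\}$.

Consider an $m$-path from an inner world into $Z^*\cup\{e\}$. It avoids $a_1$. If it meets a reflexive world, it can be lengthened to an $l$-path. Otherwise, reading it backwards shows that its endpoints are among the following, and an $l$-path exists as indicated.
\begin{center}
\begin{tabular}{l|l}
endpoints & $l$-path through\\ \hline
$(g,z_v)$ and $(g,z^*)$ & $y_v^0$ and $y_\alpha^0$, respectively\\
$(y_v^0,z_v)$ & $b_0$\\
$(y_\alpha^0,z^*)$ & $c_\alpha^0$\\
$(u,e)$ & $o_{l-2}$ and $z^*$\\
$(o_{l-m},e)$, $(y_\alpha^1,e)$, $(c_\alpha^1,e)$ & $d_1$ and $t$
\end{tabular}
\end{center}

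\noindent\textit{Case 2: $m>l$.}
Count $z^*$ as a member of the target $Y_m$. Every hub sees every hub, and every world is seen by some hub. So a hub has a $j$-path to every world, for every $j\ge2$. Hence the hubs and the $r_T^j$ with $j\ge1$ have $l$-paths to all worlds. So does $r_T$, which reaches $T$ through $T^-$ and all other worlds through $h_T$.

The remaining worlds do not reach those added in (T4). If an $m$-path from one of them meets a sink, then it starts at that sink, at $b_1$, or at some $y_v^0$ or $y_v^1$. Its first world then sees that sink, which provides an $l$-path with the same endpoints. The other $m$-paths are as follows. Note that $b_1$ no longer reaches $e$.
\begin{center}
\begin{tabular}{l|l}
endpoints & $l$-path through\\ \hline
$(y_v^0,z_v)$ & $b_{m-l+1}$\\
$(y_\alpha^0,z^*)$ & $c_\alpha^1$\\
$(u,e)$ & $o_{l-2}$ and $z^*$\\
$y_v^0$ or $y_v^1$, and a dead end & the corresponding sink\\
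$(b_1,e^\pm)$ & $t^\pm$
\end{tabular}
\end{center}
In both cases $R^m\subseteq R^l$, as required.
\end{proof}

\subsection{Passing to the limit}

Sequences of graphs like those in the next lemma were introduced by Hodkinson and Venema~\cite{HV05}. The version we need follows from a pigeonhole argument for graph products due to Hajnal~\cite{Haj85}, and from Erd\H os's theorem that there are finite graphs whose girth and chromatic number are both arbitrarily large~\cite{Erd59}. In a product of graphs, two vertices are adjacent if they are adjacent in every coordinate.

\begin{lemma}\label{lem:graphs}
For every $c\ge1$ there are finite graphs $E_0,E_1,\dots$ without isolated vertices such that each $H_i=E_0\times\dots\times E_i$ has $\chi(H_i)>c$, while $H=\prod_iE_i$ is bipartite.
\end{lemma}
\begin{proof}
Let $E_0$ be the complete graph $K_{c+1}$. Choose $E_{i+1}$ with girth greater than $i$ and $\chi(E_{i+1})>c^{|H_i|}$. A proper $c$-colouring of $H_i\times E_{i+1}$ would assign to each vertex of $E_{i+1}$ a map from $H_i$ to the colours. Two adjacent vertices would receive the same map, and that map would properly colour $H_i$. So $\chi(H_{i+1})>c$ by induction. An odd closed walk in $H$ would give odd cycles of bounded length in all the $E_i$, which is impossible.
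\end{proof}

\begin{theorem}\label{thm:main}
Let $m,l\ge2$ be distinct. Let $\Lambda$ be two-sided, and let it contain a normal connective if $m<l$. Then, for every $k$, no $\Lambda$-calculus for $\Cl_{m,l}$ consists only of persistent axioms and of rules in at most $k$ letters. In particular, every axiomatization of $\Log_\Lambda(\Cl_{m,l})$ uses infinitely many letters and contains infinitely many non-persistent axioms.
\end{theorem}
\begin{proof}
The worlds of $\mo F(G)$ fall into finitely many sorts, each a singleton or indexed by the vertices of $G$. The edges from one sort to another consist of no pairs, all pairs, the pairs with equal indices, or the pairs with adjacent indices. Hence a surjective bounded morphism of graphs $G\to G'$ induces a surjective bounded morphism $\mo F(G)\to\mo F(G')$ that fixes the dead ends. Admissible models pull back along it, and the same sequents hold in a model and in its pullback.

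Suppose that a calculus of the stated kind exists, and put $K=K_{2^k+1}$. By Lemma~\ref{lem:good}, the frame $\mo F(K_2\uplus K)$ validates its rules in at most $k$ letters. By Lemmas~\ref{lem:bad} and~\ref{lem:ordered}(a), this frame must refute one of its persistent axioms, say $\sigma$. Let $\sigma$ have $k'$ letters, and apply Lemma~\ref{lem:graphs} with $c=2^{k'}$. By Lemma~\ref{lem:good}, every $\mo F(H_i\uplus K)$ validates $\sigma$.

The projections $H_{i+1}\to H_i$ and $H\to H_i$ are surjective bounded morphisms, because no $E_j$ has an isolated vertex. The frame $\mo F(H\uplus K)$ is the inverse limit of the finite frames $\mo F(H_i\uplus K)$. Give it the limit topology, whose clopen sets are the preimages of subsets of these finite frames. Its relation is closed, and $R^{-1}$ preserves clopen sets since the projections are bounded morphisms. So it is descriptive.

Every admissible valuation of the letters of $\sigma$ by clopen sets is pulled back from some $\mo F(H_i\uplus K)$, so $\sigma$ holds under it. By persistence, $\mo F(H\uplus K)$ validates $\sigma$. But $H$ is bipartite and has no isolated vertices, so a $2$-colouring is a surjective bounded morphism $H\to K_2$. Therefore $\mo F(K_2\uplus K)$ validates $\sigma$, a contradiction.
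\end{proof}

\begin{remark}
The normal connective is needed when $m<l$. Making a model reflexive does not affect the restoration connectives, and it puts the frame in $\Cl_{m,l}$. Without a normal connective, $\Log_\Lambda(\Cl_{m,l})$ is therefore the logic of all frames, and all its sequents are persistent.
\end{remark}

\section{Completeness results for the full language}\label{sec:upper}

In this section $\Lambda$ is full. Adapting the definition of classical negation on serial frames from~\cite{LMZ17}, put
\[
\neg\phi:=\smile\bot\wedge\bigl((\frown\phi\wedge\wsmile\phi)\vee\vfrown\phi\bigr),\qquad
\Diamond\phi:=\neg\frown\phi,\qquad
\Box\phi:=\frown\top\vee\neg\smile\phi.
\]
Then $\neg\phi$ is true exactly at the live worlds where $\phi$ is false, and $\Box,\Diamond$ have their usual meaning. Let $\mathsf B$ consist of the basic rules and the following axioms, which hold in all models. Here $\eqv$ abbreviates a pair of sequents.
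\begin{enumerate}
\item[(B1)] Dunn's axioms: $\Box(p\wedge q)\eqv\Box p\wedge\Box q$, \ $\top\cons\Box\top$, \ $\Diamond(p\vee q)\eqv\Diamond p\vee\Diamond q$, \ $\Diamond\bot\cons\bot$, \ $\Diamond p\wedge\Box q\cons\Diamond(p\wedge q)$, \ $\Box(p\vee q)\cons\Box p\vee\Diamond q$.
\item[(B2)] $p\wedge\neg p\cons\bot$, \ $\Diamond\top\cons p\vee\neg p$, \ $\neg p\cons\Diamond\top$.
\item[(B3)] For the connectives in $\Lambda$: $\smile p\eqv\neg\Box p$, \ $\frown p\eqv\Box\bot\vee\neg\Diamond p$, \ $\wsmile p\eqv\neg p\vee\Box p$, \ $\vfrown p\eqv\neg p\wedge\Diamond p$, \ $\vsmile p\eqv p\wedge\smile p$, \ $\wfrown p\eqv p\vee\frown p$.
\end{enumerate}

Following Dunn~\cite{Dun95}, the \emph{canonical model} of an axiomatic extension of $\mathsf B$ has the prime theories as its worlds. A letter is true at $x$ if it belongs to $x$. We put $xRy$ if, for all $\phi$, both $\Box\phi\in x$ implies $\phi\in y$, and $\phi\in y$ implies $\Diamond\phi\in x$.

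\begin{lemma}\label{lem:canon}
Let $x$ be a world of such a canonical model and $\Gamma$ a set of formulas.
\begin{enumerate}
\item[\textup{(a)}] If $\Diamond^j\bigwedge\Gamma_0\in x$ for all finite $\Gamma_0\subseteq\Gamma$, then some $y\in R^j[x]$ includes $\Gamma$. If $\Box\bigvee\Gamma_0\notin x$ for all finite $\Gamma_0\subseteq\Gamma$, then some $y\in R[x]$ is disjoint from $\Gamma$.
\item[\textup{(b)}] A formula is true at $x$ iff it belongs to $x$. Hence every sequent that holds in the canonical model is derivable.
\item[\textup{(c)}] Under inclusion, the canonical model is an admissible model on an ordered frame.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $j=1$. By the prime filter theorem, some prime theory includes $\Gamma\cup\{\phi\mid\Box\phi\in x\}$ and avoids $\{\psi\mid\Diamond\psi\notin x\}$. Otherwise some sequent $\bigwedge\Gamma_0\wedge\phi\cons\psi$ with $\Box\phi\in x$ and $\Diamond\psi\notin x$ would be derivable, and (B1) would give $\Diamond\psi\in x$. For larger $j$, apply this to the formulas $\Diamond^{j-1}\bigwedge\Gamma_0$ and use induction. The second statement is dual.

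(b) By (a), $\Diamond\phi\in x$ iff some successor contains $\phi$, and $\Box\phi\in x$ iff all do. By (B2), $\neg\phi\in x$ iff $x$ is live and $\phi\notin x$. By (B3), membership obeys the truth clause of each connective. Now use induction on formulas and the prime filter theorem.

(c) Each $R[x]$ is convex by definition. Suppose $y\subsetneq y'$, and take $\phi\in y'\setminus y$. If $y$ were live, then $\neg\phi\in y\subseteq y'$, which is impossible. So $\Box\bot\in y\subseteq y'$, and both are dead ends.
\end{proof}

The \emph{Lemmon--Scott condition} $(k,l,m,n)$ says that whenever $xR^ky$ and $xR^mz$, there is $u$ with $yR^lu$ and $zR^nu$. Exchanging $(k,l)$ with $(m,n)$ gives the same condition, so we may assume $n\le l$.

\begin{theorem}\label{thm:ls}
Let $\Lambda$ be full and $n\le l$. Suppose that $n\ge1$, or $l\le1$, or $m\le k$, or $1\le k<m<k+l$. Then $\mathsf B$ together with
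\[
\Diamond^k\Box^lp\cons\Box^m\Diamond^np\qquad\text{and}\qquad\Diamond^m\Box^np\cons\Box^k\Diamond^lp
\]
is a $\Lambda$-calculus for the frames satisfying the condition $(k,l,m,n)$.
\end{theorem}
\begin{proof}
Soundness is standard, so it suffices to show that the canonical frame satisfies the condition. Let $xR^ky$ and $xR^mz$. If $n=l=0$, the two axioms give $y\subseteq z$ and $z\subseteq y$. If $n=0$ and $l=1$, they give the two halves of the definition of $yRz$.

For the other cases, let $\mo F_0$ be the canonical frame with all its dead ends identified. Consider the truth sets of formulas that contain all dead ends or none. They form a modal algebra $A$, whose complements are given by $\neg\phi$ or $\neg\phi\vee\Box\bot$. Every ultrafilter of $A$ is induced by a prime theory, and two prime theories induce the same ultrafilter iff they are equal or both dead ends. Together with Lemma~\ref{lem:canon}(a), this identifies $\mo F_0$ with the ultrafilter frame of $A$. Since $A$ satisfies the Lemmon--Scott inequality, the classical canonicity theorem~\cite{Sah75,BRV01} shows that $\mo F_0$ satisfies the condition.

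Let $u$ be a witness in $\mo F_0$ for the images of $x,y,z$. If $u$ is live, then the two witnessing paths consist of live worlds, so they exist in the canonical frame as well. We show that $u$ is live, working in $\mo F_0$.

\medskip\noindent\textit{Case 1: $m\le k$ and $l\ge1$.}
By symmetry, this also covers $n\ge1$. As $xR^{k+l}u$, there is $x'$ with $x'R^ku$. Then $x'$ starts an $m$-path, so the condition makes $u$ start an $l$-path.

\medskip\noindent\textit{Case 2: $n=0$ and $1\le k<m<k+l$.}
The condition gives $R^m\subseteq R^{k+l}$. So a world that starts an $m$-path starts arbitrarily long paths; call it \emph{tall}. If $x'$ is tall and $x'R^ky'$, then $y'$ reaches all of $R^m[x']$, so $y'$ is tall. Take a path $x=x_0R\cdots Rx_m=u$. If $x_i$ is tall and $i+k\le m$, then $x_{i+k}$ is tall, and hence so is $x_{i+1}$. As $x_0$ is tall, so are $x_{m-k}$ and $x_m=u$.
\end{proof}

For $\Cl_{1,l}$ we need infinitely many axioms. Put $\theta_0(p,q)=\Diamond p\wedge\smile q$ and $\theta_{j+1}=\theta_0\wedge\Diamond^{l-1}\theta_j$.

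\begin{theorem}\label{thm:denseup}
Let $\Lambda$ be full and $l\ge2$. Then $\mathsf B$ together with the following axioms, for all $j\ge0$, is a $\Lambda$-calculus for $\Cl_{1,l}$:
\[
\Diamond p\cons\Diamond^lp,\qquad
\Diamond p\cons\Diamond(p\wedge q)\vee\theta_j,\qquad
\Box(p\vee q)\cons\Box q\vee\theta_j.
\]
\end{theorem}
\begin{proof}
The first axiom is clearly sound. Suppose that the antecedent of one of the others is true at $w$ and its first disjunct is false. Then $w$ sees a world $s$ where $p$ is true and $q$ is false. In $\Cl_{1,l}$, every world that sees $s$ has an $(l-1)$-path to a world that sees $s$. So all $\theta_j$ are true at $w$.

For completeness, work in the canonical model, and put $\Theta_y=\{\theta_j(\phi,\psi)\mid j\ge0,\ \phi\in y,\ \psi\notin y\}$. The formula $\theta_j(\phi,\psi)$ is monotone in $\phi$ and antitone in $\psi$, and $\theta_{j+1}$ implies $\theta_j$. So any finitely many members of $\Theta_y$ are implied by a single member. If $\Theta_y\subseteq x$, then $xRy$, and by Lemma~\ref{lem:canon}(a) some $x'\in R^{l-1}[x]$ also includes $\Theta_y$.

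Put $xR'y$ if $xRy$ and either $y$ is live or $\Theta_y\subseteq x$. We claim that $R'\subseteq(R')^l$. For an edge to a dead end, this follows from the preceding paragraph. If $xRy$ and $y$ is live, the first axiom and Lemma~\ref{lem:canon}(a) give $y'\in R^l[x]$ with $y\subseteq y'$. Then $y'=y$ by Lemma~\ref{lem:canon}(c), and this path lies in $R'$.

It remains to show that $R'$ is a pruning, since Lemmas~\ref{lem:ordered}(b) and~\ref{lem:canon}(b) then give completeness. The set $R[x]$ is closed under unions and intersections of nonempty chains. So each of its members lies between a minimal and a maximal one, and it suffices to prove $\Theta_y\subseteq x$ for these. Let $\phi\in y$ and $\psi\notin y$.

If $y$ is maximal in $R[x]$, then no successor of $x$ includes $y\cup\{\psi\}$. By Lemma~\ref{lem:canon}(a), $\Diamond(\phi'\wedge\psi)\notin x$ for some $\phi'\in y$, which we may take to have $\phi$ as a conjunct. As $\Diamond\phi'\in x$, the second axiom gives $\theta_j(\phi',\psi)\in x$.

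If $y$ is minimal, then dually $\Box(\phi\vee\psi')\in x$ for some $\psi'\notin y$ that has $\psi$ as a disjunct. As $\Box\psi'\notin x$, the third axiom gives $\theta_j(\phi,\psi')\in x$. In both cases $\theta_j(\phi,\psi)\in x$.
\end{proof}

\begin{corollary}[Trichotomy]\label{cor:tri}
Let $\Lambda$ be full, let $m,l\ge0$, and put $L=\Log_\Lambda(\Cl_{m,l})$.
\begin{enumerate}
\item[\textup{(a)}] If $m=0$, $l\le1$ or $m=l$, then $L$ has a finite axiomatization.
\item[\textup{(b)}] If $m=1<l$, then $L$ has an axiomatization in three letters, but no finite one.
\item[\textup{(c)}] Otherwise, every axiomatization of $L$ uses infinitely many letters and contains infinitely many non-persistent axioms.
\end{enumerate}
\end{corollary}
\begin{proof}
The class $\Cl_{m,l}$ is given by the condition $(0,l,m,0)$. So Theorem~\ref{thm:ls} covers $m=0$ and $l\le1$. If $m=l$, the class contains all frames, and $\mathsf B$ suffices by Lemma~\ref{lem:canon}(b). Item (b) follows from Theorems~\ref{thm:dense} and~\ref{thm:denseup}, and item (c) from Theorem~\ref{thm:main}.
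\end{proof}

\section{Conclusion}\label{sec:conc}

The full restorative language recovers classical negation at every world except the dead ends. This exception is enough to turn a logic with one Sahlqvist axiom into a logic with no persistent axiomatization. Our results do not rule out Sahlqvist correspondence for restoration modalities, or completeness for frames with an order. They leave two classification problems open.

\paragraph{The remaining Lemmon--Scott conditions.}
For the full language, Theorem~\ref{thm:ls} and Corollary~\ref{cor:tri} decide finite axiomatizability for every condition $(k,l,m,n)$ with $n\le l$, except those with $n=0$, $k\ge1$, $l\ge2$ and $m\ge k+l$. We have not settled this family.

\paragraph{One-sided languages.}
Fourteen nonempty restorative types are not two-sided, among them the type $\{\smile,\wsmile,\vsmile\}$ of the modal Logics of Formal Inconsistency. Theorem~\ref{thm:all} applies to them, but Lemma~\ref{lem:paths}(b) does not. We do not know for which $m$ and $l$ their logics of $\Cl_{m,l}$ are finitely axiomatizable.

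\end{document}
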